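# A short proof of the finite convergence of ART3+ for full-dimensional interval linear feasibility problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Dose prescriptions in intensity-modulated radiation therapy lead to finite systems of two-sided linear inequalities. Herman and Chen proved that their algorithm ART3+ solves such a system in finitely many steps whenever the solution set is full dimensional. Their proof relies on the finite convergence of the older algorithm ART3, on a theorem that transfers it to the inner loop of ART3+, and on a further convergence argument for the outer loop. We give a self-contained proof that needs only one identity for squared distances, evaluated at two points, and a count of the constraint checks. The finite convergence of ART3 under the same hypothesis follows as a corollary.

**Keywords:** Linear feasibility problem; Algebraic reconstruction techniques; Finite convergence; Reflection method

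## 1. Introduction

A plan for intensity-modulated radiation therapy assigns an intensity to each of $I$ beamlets. The dose at each location in the body is modeled as a linear function of these intensities, and both doses and intensities must stay between prescribed bounds.

This leads to the following problem. Let $I$ and $K$ be positive integers. For $1\leqslant k\leqslant K$, we are given a nonzero vector $a_k\in\mathbb R^I$ and real numbers $\underline p_k<\bar p_k$, which determine the hyperslab

$$L_k=\{x\in\mathbb R^I\mid \underline p_k\leqslant\langle a_k,x\rangle\leqslant\bar p_k\}.\tag{1}$$

**Task:** Compute a point of $L=\bigcap_{k=1}^K L_k$.

The set $L$ is *full dimensional* if no hyperplane contains it. In that case the task is solved in finitely many steps by Herman's algorithm ART3 [1], which visits the constraints cyclically. Herman and Chen [2, Theorem 3] proved the same for ART3+, which temporarily sets aside the constraints that it finds satisfied.

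We give a simpler proof of their theorem. We first show that violated constraints cannot be corrected forever, in any order. This statement makes no claim about reaching $L$, so its proof is short, and it handles all the loops of ART3+ at once. The proof combines two classical ideas: telescoping the squared distances to an interior point (see [3, Proposition 5.10]), and the observation, going back to Motzkin and Schoenberg [4] and also used in [2], that reflections in hyperplanes through a point bring us no closer to that point. No result from these sources is assumed.

Section 2 describes the algorithms and derives the identity. Section 3 contains the proof, Section 4 compares it with earlier arguments, and Section 5 concludes.

## 2. The algorithms

### 2.1. The iterative steps

We call the two affine functions

$$y\mapsto\frac{\langle a_k,y\rangle-\underline p_k}{\|a_k\|},\qquad y\mapsto\frac{\bar p_k-\langle a_k,y\rangle}{\|a_k\|}$$

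the *faces* of $L_k$. They are the signed distances to its bounding hyperplanes, and $L_k$ is the set where both are nonnegative. The gradient of a face is a unit vector.

Both algorithms use the following operator $U$. If $x\in L_k$, then $U(x,k)=x$. Otherwise exactly one face $g$ of $L_k$ is negative at $x$. Let $u$ be its gradient, and let

$$d=-g(x)>0,\qquad h=\frac{\bar p_k-\underline p_k}{2\|a_k\|}>0$$

be the distance from $x$ to the hyperslab and the half-width of the hyperslab. If $d\leqslant h$, then $U$ reflects $x$ in the hyperplane $g=0$, giving $x+2du$. If $d>h$, then $U$ projects $x$ onto the central hyperplane of $L_k$, giving $x+(d+h)u$. This is the operator of [2, Eq. (5)]. In both cases,

$$U(x,k)=x+tu,\qquad t=d+\min\{d,h\}.\tag{2}$$

**Lemma 1.** *Let $x\notin L_k$, and let $g$, $d$, $h$ and $t$ be as above. For every $y\in\mathbb R^I$,*

$$\|x-y\|^2-\|U(x,k)-y\|^2=t\,\bigl(2g(y)+\max\{d-h,0\}\bigr).\tag{3}$$

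**Proof.** Since $\|u\|=1$, the left side equals $t\,(2\langle u,y-x\rangle-t)$. Now substitute $\langle u,y-x\rangle=g(y)+d$ and $2d-t=\max\{d-h,0\}$. □

To *check* $k$ is to test whether the current point $x$ lies in $L_k$. If it does not, $x$ is replaced by $U(x,k)$, and we call this a *move*. Both algorithms take an arbitrary starting point $x_0\in\mathbb R^I$ and an arbitrary ordering $S_0$ of $\{1,\ldots,K\}$.

### 2.2. ART3

**Algorithm 1** (*ART3*).

```
(1) x ← x0
(2) repeat
(3)     for each k in S0, in order
(4)         if x ∉ Lk then x ← U(x,k)
(5) until the latest pass through S0 made no move
```

### 2.3. ART3+

**Algorithm 2** (*ART3+*).

```
(1) x ← x0
(2) repeat
(3)     S ← S0
(4)     repeat
(5)         for each k in S, in order
(6)             if x ∉ Lk then x ← U(x,k) else remove k from S
(7)     until S is empty
(8) until no move was made since Step 3 was last executed
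```

An execution of Steps 3–7 is called a *round*.

The listing in [2] writes the first pass of a round separately from the later passes, and stops if that first pass makes no move. It performs the same checks and moves as Algorithm 2. Indeed, a first pass without a move empties $S$, and both versions stop. After a first pass with a move, both versions continue until $S$ is empty and then begin a new round.

## 3. The finite convergence of ART3+

**Theorem 2** (Herman and Chen). *Let $L_1,\ldots,L_K$ be as in (1), and suppose that their intersection $L$ is full dimensional. For every $x_0$ and $S_0$, ART3+ stops after finitely many steps, and its final point belongs to $L$.*

We derive this from a statement about $U$ alone.

**Theorem 3.** *Let $L_1,\ldots,L_K$ be as in (1), and suppose that their intersection $L$ is full dimensional. There is no infinite sequence of points $x^m\in\mathbb R^I$ and indices $k_m\in\{1,\ldots,K\}$ such that*

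$$x^m\notin L_{k_m}\quad\text{and}\quad x^{m+1}=U(x^m,k_m),\qquad m=0,1,2,\ldots$$

**Proof.** Suppose that there is one. Write $g_m,d_m,h_m,t_m$ for the quantities of Section 2.1 at the move from $x^m$. By (2),

$$0<d_m<t_m=\|x^{m+1}-x^m\|.$$

Being convex and full dimensional, $L$ has an interior point $z$. Let $r>0$ be the least value at $z$ of the $2K$ faces. Taking $y=z$ in (3) and summing over $m$ gives

$$2r\sum_{m=0}^\infty t_m\leqslant\|x^0-z\|^2.\tag{4}$$

Hence $(x^m)$ is a Cauchy sequence, with a limit $x^*$, and $d_m\to0$. Since $g_m(x^m)=-d_m$ and $g_m$ has a unit gradient,

$$|g_m(x^*)|\leqslant d_m+\|x^m-x^*\|\to0.\tag{5}$$

The numbers $g_m(x^*)$ and the positive numbers $h_m$ take only finitely many values. Therefore $g_m(x^*)=0$ and $d_m\leqslant h_m$ for all large $m$.

For these $m$, the right side of (3) vanishes at $y=x^*$. Thus $\|x^m-x^*\|$ is eventually constant, and the constant is its limit $0$. So $x^{m+1}=x^m=x^*$ for large $m$, contradicting $t_m>0$. □

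**Proof of Theorem 2.** By Theorem 3, the run makes only a finite number $M$ of moves. Every round that is followed by another contains a move, so at most $M+1$ rounds are begun. Every check causes either a move or a removal, and a round contains at most $K$ removals. There are therefore at most $M+K(M+1)$ checks. Each iteration of each loop contains a check, so the algorithm stops.

In the last round $x$ does not change and all $K$ indices are removed. Hence $x\in L_k$ for every $k$. □

**Corollary 4** (Herman [1]). *Under the hypotheses of Theorem 2, ART3 also stops after finitely many steps at a point of $L$.*

**Proof.** By Theorem 3, some pass through $S_0$ makes no move. That pass verifies all the constraints at one point and ends the run. □

## 4. Comparison with earlier proofs

### 4.1. The proof of Herman and Chen

The proof in [2] establishes finite termination twice. For the inner loop it quotes the theorem on ART3 from [1]. This guarantees that a run which never stops keeps returning to every constraint. That fact is used to show that the limit of the iterates is feasible, and feasibility of the limit is the starting point of a second termination argument, for the outer loop.

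Estimate (5) removes this chain of dependence. It places the limit on the hyperplanes that the late moves actually use, and the other constraints play no part. We therefore never need to know that the limit is feasible, nor to show beforehand that the inner loop ends. Table 1 lists the savings.

**Table 1.** Ingredients of the proof in [2], with the numbering used there.

| Ingredient in [2] | In the present proof |
|---|---|
| Finite convergence of ART3 (Theorem 2, quoted from [1]) | Not used; obtained as a corollary |
| Transfer to the inner loop (Theorem 4, Corollary 5) | Replaced by counting checks |
| Distances to points of $L$ do not increase (Lemma 1) | Replaced by identity (3) |
| Convergence of such sequences (Lemma 6, proof referred to [4]) | Replaced by the sum (4) |
| Feasibility of the limit | Not needed |
| A ball around the limit, with interior and boundary cases (Eqs. (8)–(10)) | Replaced by estimate (5) |
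| The distance to the limit is eventually constant | Retained; read off from (3) |

### 4.2. Related work

Chen and Herman [5] developed the passage from ART3 to ART3+ into a general method for changing the control of an algorithm while keeping finite convergence. Pang [6] extended ART3 by quadratic programming steps, again keeping finite convergence. Those papers aim at generalizations, and we have not compared their proofs with ours line by line.

The closest analogue of Theorem 3 that we know is due to Athreya, Burdzy and Duarte [7, Theorem 2.1]. They consider finitely many half-spaces whose boundaries contain the origin and whose intersection has an interior point. They show that reflections into these half-spaces, applied in any order, eventually leave the point fixed. Their proof uses compactness, uniqueness of the cluster point, feasibility of the limit and induction on the number of half-spaces, and it does not treat the projection step of $U$. Our proof of Theorem 3 also gives their result: assign each half-space a single face and put $h=\infty$ in (2) and (3).

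Inequality (4) is an instance of the known fact that a sequence which is Fejér monotone with respect to a set with an interior point has finite length. See [3, Proposition 5.10], and [8, Corollary 4.7], where the result is credited to Raik. Similar sums appear in Ridgway's proof of perceptron convergence (see [9]) and in Barinov's extension of Sinai's argument on billiards in a polyhedral angle [10]. We claim no novelty for this estimate, for the final constant-distance contradiction, or for the idea of allowing an arbitrary order. Our contribution is to reduce the whole theorem on ART3+, projections and loops included, to two uses of (3) and a count.

## 5. Conclusions

For a full-dimensional feasible set, the finite convergence of ART3+ follows from identity (3). At an interior point, the identity shows that an infinite sequence of moves would have finite length, and hence a limit. At that limit, it shows that the late moves would bring the iterates no closer to it.

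The control enters only through the final count. Under the same hypothesis, any rule for choosing constraints therefore reaches $L$ after finitely many applications of $U$, provided that it eventually selects a violated constraint whenever there is one.

## References

[1] G.T. Herman, A relaxation method for reconstructing objects from noisy X-rays, Math. Program. 8 (1975) 1–19.

[2] G.T. Herman, W. Chen, A fast algorithm for solving a linear feasibility problem with application to intensity-modulated radiation therapy, Linear Algebra Appl. 428 (2008) 1207–1217.

[3] H.H. Bauschke, P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, Springer, New York, 2011.

[4] T.S. Motzkin, I.J. Schoenberg, The relaxation method for linear inequalities, Canad. J. Math. 6 (1954) 393–404.

[5] W. Chen, G.T. Herman, Efficient controls for finitely convergent sequential algorithms, ACM Trans. Math. Software 37 (2010), Article 14.

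[6] C.H.J. Pang, Set intersection problems: Integrating projection and quadratic programming algorithms, arXiv:1307.0053, 2013.

[7] J.S. Athreya, K. Burdzy, M. Duarte, On pinned billiard balls and foldings, arXiv:1807.08320, 2018.

[8] A. Arakcheev, H.H. Bauschke, Fejér and Fejér* monotonicity: New results and limiting examples, arXiv:2512.17039, 2025.

[9] H.H. Bauschke, T.T. Tung, Finite convergence of a generalized perceptron algorithm, arXiv:2604.22265, 2026.

[10] R.V. Barinov, On the finiteness of reflections in Minkowski billiards in a polyhedral angle, arXiv:2611.37572, 2026.
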